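# Truthful Decentralized Smoothed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent Smoothed Online Convex Optimization (SOCO), $N$ agents on a graph pay $\mu$-strongly convex hitting costs, quadratic switching costs, and quadratic dissimilarity costs of weight $\beta$. Bhuyan, Mukherjee and Wierman showed that obedient agents can approach the optimal centralized competitive ratio $\mathrm{CR}_*=\frac12+\frac12\sqrt{1+4/\mu}$ while keeping their hitting costs private, and that the graph does not affect this ratio. We determine what is achievable when agents may lie about these costs. We allow payments, without budget balance, and require truth-telling to be optimal whatever an agent believes about the future.

For every graph, and every family of changing graphs, the optimal truthful ratio is $\mathrm{CR}_*+\rho$ up to a factor depending only on $\beta$, where $\rho$ is a degree-weighted effective resistance. If some agent can be isolated, the ratio is exactly $1+4/\mu$. For fixed $\beta>0$ and $\mu\le1$, it is $\Theta(\mu^{-1/2}+1/(\mu N))$ on every connected graph of bounded degree, but $\Theta(1/\mu)$ on complete graphs of any size. For fixed $\mu,\beta>0$, it converges to $\mathrm{CR}_*$ on regular graphs of degree $o(N)$ whose algebraic connectivity tends to infinity. On a fixed graph satisfying a mild resistance condition, and with agents who may falsify inputs but run the protocol, the ratio $\mathrm{CR}_*+50\rho$ is attained with per-edge, per-round communication independent of $N$ and the horizon.

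## 1 Introduction

We consider $N$ agents who repeatedly choose actions $x_t^i\in\mathbb R^d$. Agent $i$ pays a *hitting cost* $f_t^i(x_t^i)$ that only it observes. It also incurs a *switching cost* for moving and a *dissimilarity cost* for differing from its neighbors in a graph $\mathcal G_t$. The model is used for networks of batteries, data centers and vehicles, and for pricing related products [3, 11].

Bhuyan, Mukherjee and Wierman [3] showed that this problem can be solved without any agent disclosing its hitting costs. Their algorithm ACORD exchanges only tentative actions. Its competitive ratio approaches $\mathrm{CR}_*$, the best ratio available to a central planner [7], which is of order $\mu^{-1/2}$ for small $\mu$. They also showed that dissimilarity costs cannot lower this ratio.

A cost that nobody else sees can be misreported. An agent who expects to prefer another action tomorrow may shift its report today in order to pull the network in that direction. If its forecast is wrong, the network can pay a positive cost on an instance whose optimum is zero. Thus the worst-case guarantee depends on obedience, which is a strong assumption when the devices have different owners. Groves [9] resolved this difficulty for static teams by means of payments. We ask the online version of his question:

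> *Can self-interested agents with private costs match the centralized optimal competitive ratio, and on which networks?*

**Algorithmic Contributions.** We give a deterministic truthful mechanism, Leave-Out Online Pricing (LOOP, Algorithm 1). It charges each agent for departing from an anchor computed from other agents' reports. Together with a simple fallback for poorly connected graphs, it attains ratio $\mathrm{CR}_*+24\rho$ (Theorem 3.1), where $\rho$ is the resistance index of Definition 2.4. This holds in every dimension, for nonsmooth costs and changing graphs, with no additive error. Every truthful mechanism, even a randomized one, has ratio at least $\max\{\mathrm{CR}_*,\rho/(5+\beta)\}$ (Theorem 3.3). On fixed graphs whose resistances are at most $1/(4\mu)$, LOOP has a neighbor-to-neighbor implementation with finite communication (Theorem 3.6).

**Beyond the State of the Art.** No payments make ACORD, run to convergence, truthful (Corollary 4.1). The best truthful guarantee that we can derive from earlier work is $1+4/\mu$, obtained by running a Groves mechanism separately in each round. For fixed $\beta>0$ and $\mu\le 1$, we improve this to the optimal order $\mu^{-1/2}$ on every connected bounded-degree graph with at least $\mu^{-1/2}$ vertices. On regular expanders of growing degree $o(N)$, we recover $\mathrm{CR}_*$ itself in the limit (Theorem 3.5).

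**Analytical Contributions.** We show that a truthful online mechanism must essentially forget an agent's own past reports when it chooses that agent's action (Theorem 3.2). Smoothing requires memory, so the memory must be supplied by other agents. A leave-out stability argument shows that effective resistance measures how well they can supply it.

## 2 Model and Preliminaries

### 2.1 A coupled environment with private costs

Fix $\mu>0$, $\beta\ge0$, $d\ge1$ and a known nonempty family $\mathbb G$ of simple graphs on $[N]$. In round $t\in[T]$, a graph $\mathcal G_t\in\mathbb G$ is announced. The graph sequence is arbitrary but does not react to reports. Agent $i$ privately learns a $\mu$-strongly convex function $f_t^i:\mathbb R^d\to[0,\infty)$.

All trajectories start at $x_0=0$, and we write $\Delta x_t=x_t-x_{t-1}$. Define
$$E_t(x)=\frac\beta2\sum_{\{i,j\}\in\mathcal G_t}\|x^i-x^j\|^2,\qquad M(x)=\frac12\sum_{t=1}^T\|\Delta x_t\|^2,$$
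$$\mathrm{Cost}(x)=\sum_{t=1}^T\Big(\sum_i f_t^i(x_t^i)+E_t(x_t)\Big)+M(x).$$
Let $\mathrm{OPT}$ be the minimum of $\mathrm{Cost}$ in hindsight.

**Definition 2.1 (Online mechanism).** In each round every agent reports a hitting cost from the class above. The mechanism chooses $x_t$, possibly at random, from the reports and graphs seen so far. Agent $i$ is assessed a total charge $p^i$ of finite expectation, which may depend on all $T$ rounds. Its loss is $\sum_t f_t^i(x_t^i)+p^i$.

Switching and dissimilarity costs are public functions of the actions. Whatever share of them an agent bears can therefore be offset by a transfer, and $p^i$ denotes the share and the transfer combined. Transfers do not count toward $\mathrm{Cost}$ and need not sum to zero.

**Definition 2.2 (Truthfulness).** A mechanism is *truthful* if the following holds for every graph sequence, every agent $i$, every true sequence $f^i_{1:T}$, and all report sequences of the other agents: reporting $f^i_{1:T}$ minimizes the expected loss of $i$ among all report sequences.

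This is ex post incentive compatibility. It is necessary if honesty is to be optimal under every belief about the future. For deterministic mechanisms it is also sufficient, since it holds on every realization.

### 2.2 Performance measure

**Definition 2.3 (Truthful competitive ratio).** A mechanism is $r$-competitive if, under truthful reports, $\mathbb E\,\mathrm{Cost}\le r\cdot\mathrm{OPT}+b_T$ on all instances, where $b_T$ does not depend on the hitting costs. Let $\mathrm{CR}_{\rm tr}(\mathbb G)$ be the infimum of $r$ over truthful mechanisms.

Our lower bounds allow any $b_T$ and allow the mechanism to know $T$. Our upper bounds have $b_T=0$ and do not use $T$. Throughout,
$$c=\mathrm{CR}_*=\tfrac12+\tfrac12\sqrt{1+4/\mu},\qquad\lambda=1/c,\qquad\text{so that}\quad\lambda(1+\lambda/\mu)=1.$$

**Definition 2.4 (Resistance index).** For a graph with Laplacian $L$ and degrees $D_i$, put $H=\mu I+\beta L$ and $R_i=(H^{-1})_{ii}$. Define
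$$\rho=\max_{\mathcal G\in\mathbb G}\ \max_{i}\ (2+\mu+\beta D_i)\,R_i .$$

If every edge has conductance $\beta$ and every vertex is grounded through conductance $\mu$, then $R_i$ is the effective resistance from $i$ to ground. Equivalently,
$$1/R_i=\min\{u^\top Hu:\ u_i=1\}.\tag{2.1}$$
Using $H\succeq\mu I$, and testing (2.1) with the indicator of $i$ and with the constant vector, gives
$$\mu\le 1/R_i\le\min\{\mu+\beta D_i,\ \mu N\},\qquad\text{hence}\qquad\rho\ge1+2R_i.\tag{2.2}$$

## 3 Main Results

### 3.1 The LOOP mechanism

A *design* consists of a fixed partition $\mathcal C$ of the agents and weights $\kappa_t^i$ determined by $\mathcal G_t$. It is *admissible* if all $\kappa_t^i\ge\mu$ and, for all $C\in\mathcal C$, all $t$ and all $u\in(\mathbb R^d)^N$,
$$\sum_{i\in C}\kappa_t^i\|u^i\|^2\le\mu\sum_{j\notin C}\|u^j\|^2+2E_t(u).\tag{3.1}$$
By (2.1), singleton classes with $\kappa_t^i=1/R_i(\mathcal G_t)-\mu$ are admissible whenever all resistances are at most $1/(2\mu)$.

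LOOP replaces each report $f=f_t^i$ by a surrogate $\varphi=\varphi_t^i$. The *plain* surrogate is $f$ itself. With $v=\arg\min f$ and $\kappa=\kappa_t^i$, the *softened* surrogate is
$$\varphi(y)=\frac\mu2\|y-v\|^2+\min_z\Big\{f(z)-\frac\mu2\|z-v\|^2+\frac\kappa2\|z-y\|^2\Big\}.\tag{3.2}$$
Softening limits the force that one report can exert while preserving $\mu$-strong convexity.

> **Algorithm 1. LOOP: Leave-Out Online Pricing**
>
> **Input:** an admissible design and a choice of surrogate.
>
> **Initialize:** $y_0^C=0\in(\mathbb R^d)^N$ for each $C\in\mathcal C$.
>
> **For** $t=1,2,\dots$ and each $C\in\mathcal C$:
>
> 1. Update a virtual copy of the network that omits the reports of $C$:
> $$y_t^C=\arg\min_y\ \sum_{j\notin C}\varphi_t^j(y^j)+E_t(y)+\frac\lambda2\|y-y_{t-1}^C\|^2.$$
> 2. Give each $i\in C$ the anchor $a_t^i=(y_t^C)^i$ and the action
> $$x_t^i=\arg\min_x\ f_t^i(x)+\frac{\kappa_t^i}2\|x-a_t^i\|^2.$$
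> 3. Add $\frac{\kappa_t^i}{2}\|x_t^i-a_t^i\|^2$ to the charge $p^i$.

Step 1 is the regularized descent step of [7] that ACORD computes, applied to different costs. The copies never see the actions actually played, so an agent's report cannot return to its own anchor through its neighbors.

**Theorem 3.1.** *For all $\mu,\beta,d$ and $\mathbb G$, there is a deterministic truthful mechanism that satisfies, on every instance,*
$$\mathrm{Cost}\le\min\Big\{\mathrm{CR}_*+24\rho,\ \ \Big(\sqrt{\mathrm{CR}_*}+\sqrt{20\rho(\rho-1)}\Big)^2,\ \ 1+\frac4\mu\Big\}\cdot\mathrm{OPT}.$$
*If all resistances are at most $1/(2\mu)$, softened LOOP attains the first bound and plain LOOP attains the second.*

The theorem also covers the matrix-weighted dissimilarity costs of [3], with singular values in $[\sqrt m,\sqrt l]$. The same proof applies with $\beta m$ in the definition of $H$ and $\beta lD_i$ in place of $\beta D_i$.

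### 3.2 Lower Bound and Asymptotic Optimality

Let $\Theta$ be the set of functions $\frac\sigma2\|x-v\|^2+b$ with $\sigma\ge\mu$, $v\in\mathbb R^d$ and $b\ge0$. This is a convex set of functions. Fix a unit vector $\omega\in\mathbb R^d$.

**Theorem 3.2 (Truthfulness forbids own memory).** *Consider a truthful mechanism whose actions have finite second moments. Fix the graphs and the reports of all agents other than $i$. Let $x,x'$ be the actions of $i$ under reports $f,f'\in\Theta^T$. Then, for each round $t$ separately,*
$$\mathbb E\,(f_t-f_t')(x_t)\le\mathbb E\,(f_t-f_t')(x_t').\tag{3.3}$$
*In particular, for all but countably many $v\in\mathbb R$, the mean response $\langle\mathbb Ex_t,\omega\rangle$ to the report $\frac\mu2\|x-v\omega\|^2$ is the same for all earlier reports of $i$ in $\Theta$.*

**Theorem 3.3.** *For all $\mu,\beta,d$ and $\mathbb G$,*
$$\mathrm{CR}_{\rm tr}(\mathbb G)\ge\max\Big\{\mathrm{CR}_*,\ \frac{\rho}{5+\beta}\Big\}.$$
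*If some graph in $\mathbb G$ has an isolated vertex, then*
$$\mathrm{CR}_{\rm tr}(\mathbb G)=1+\frac4\mu=(2\,\mathrm{CR}_*-1)^2.$$

The bound $\mathrm{CR}_*$ is from [7, 3]. For the bound involving $\rho$, one agent strongly prefers a distant point in odd rounds and agrees with everyone else in even rounds. The offline optimum leaves it at the distant point, at a cost proportional to $1/R_i$ per round. A truthful mechanism must bring it back every time.

**Corollary 3.4.** *The ratio $\mathrm{CR}_{\rm tr}$ equals $\mathrm{CR}_*+\rho$ up to a factor depending only on $\beta$. Moreover, $\mathrm{CR}_{\rm tr}/\mathrm{CR}_*\to1$ along any sequence of problems with $\rho\to1$ or $\rho/\mathrm{CR}_*\to0$.*

This is immediate from Theorems 3.1 and 3.3.

### 3.3 Graph Dependence

**Theorem 3.5.** *Let $\beta>0$ and let $\mathbb G$ consist of one connected graph with $N\ge2$. Let $\alpha$ be the second smallest eigenvalue of its Laplacian.*

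*(a) If $\mu\le1$, then, with constants depending only on $\beta$ and the maximum degree,*
$$\mathrm{CR}_{\rm tr}=\Theta\Big(\frac1{\sqrt\mu}+\frac1{\mu N}\Big).$$

*(b) If $\mu\le1$ and the graph is $D$-regular with $\alpha\ge1$, then, with constants depending only on $\beta$,*
$$\mathrm{CR}_{\rm tr}=\Theta\Big(\frac1{\sqrt\mu}+\frac D{\mu N}\Big)\qquad\text{and}\qquad \mathrm{CR}_{\rm tr}\le\mathrm{CR}_*+O\Big(1+\frac D{\mu N}\Big).$$

*(c) For any fixed $\mu,\beta>0$, we have $\mathrm{CR}_{\rm tr}\to\mathrm{CR}_*$ along every sequence of $D$-regular graphs with $\alpha\to\infty$ and $D/N\to0$.*

The optimal ratio is therefore not monotone in the edge set. For small $\mu$ and large $N$, it has order $1/\mu$ on both the empty graph and the complete graph, and order $\mu^{-1/2}$ on the ring.

### 3.4 Handling Limited Communication

With singleton classes, LOOP maintains $N$ copies and solves each exactly. On a fixed graph, neither is necessary. As in [5], agents may falsify their inputs but execute the prescribed protocol. The design is computed once from the public graph.

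**Theorem 3.6.** *Let the graph be fixed, with maximum degree $D_{\max}$ and $\max_iR_i\le1/(4\mu)$. There is a truthful decentralized implementation of softened LOOP with*
$$\mathrm{Cost}\le(\mathrm{CR}_*+50\rho)\,\mathrm{OPT}.$$
*Each round uses*
$$O\Big(\sqrt{1+\mathrm{CR}_*\beta D_{\max}}\ \log\big(2+\beta D_{\max}+1/\mu\big)\Big)$$
*exchanges between neighbors. Each message consists of at most $\lceil1+\beta D_{\max}/\mu\rceil$ vectors in $\mathbb R^d$, and all local optimization is $d$-dimensional.*

The resistance condition holds on every connected graph with $N\ge8$ when $\mu\le\beta/56$, by (D.1) below with $n=8$. Truthfulness is exact even though the copies are solved approximately.

## 4 LOOP vs. ACORD and Groves Mechanisms

**Corollary 4.1.** *On any fixed graph and for $T\ge2$, no payment rule makes ACORD, run to convergence, truthful.*

*Proof.* For reports $\frac\mu2\|x-v_t^j\omega\|^2$, the limiting update along $\omega$ is $x_t=P(\mu v_t+\lambda x_{t-1})$, where $P=(H+\lambda I)^{-1}$. Thus $x_2^i$ depends on $v_1^i$ with coefficient $\lambda\mu(P^2)_{ii}>0$, whatever the value of $v_2^i$. This contradicts Theorem 3.2. ∎

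The *per-round Groves mechanism* chooses $x_t$ to minimize $h_t(x)=\sum_jf_t^j(x^j)+E_t(x)$ and charges agent $i$ the amount $\sum_{j\ne i}f_t^j(x_t^j)+E_t(x_t)$. The agent's loss in that round is $h_t(x_t)$ evaluated with its true cost, so the mechanism is truthful [9].

Minimizing each round's cost is $(1+4/\mu)$-competitive for nonnegative costs with $\mu$-quadratic growth [17], and this applies to $h_t$. The mechanism does no better on any graph. If all agents receive $\frac\mu2\|x-(-1)^t\omega\|^2$, it asymptotically pays $2$ per agent and round, against $2\mu/(\mu+4)$ offline.

By Theorem 3.3, this mechanism is exactly optimal when an agent can be isolated. By Theorem 3.5, it loses a factor of order $\mu^{-1/2}$ on large connected graphs of bounded degree.

## 5 Conclusion

For obedient agents with a common curvature $\mu$, the optimal competitive ratio is the same on every graph. For self-interested agents it ranges between $\mathrm{CR}_*$ and $(2\,\mathrm{CR}_*-1)^2$, and the resistance index locates it up to a factor depending on $\beta$. We have not removed that factor, and we do not know whether $\mathrm{CR}_*$ is attained exactly on some finite graph. Budget balance, collusion and tampering with the protocol are outside the results proved here.

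## Appendix A. Multi-agent SOCO Preliminaries

The inequality $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ gives, for every trajectory $e$ with $e_0=0$,
$$E_t(e_t)\le\beta\sum_iD_i(\mathcal G_t)\|e_t^i\|^2,\qquad M(e)\le2\sum_t\|e_t\|^2.\tag{A.1}$$

The next lemma is the potential argument of [7].

**Lemma A.1.** *Let each $g_t$ be $\sigma$-strongly convex, and let $y_t$ minimize $g_t+\frac\lambda2\|\cdot-y_{t-1}\|^2$. For every trajectory $u$ with $u_0=y_0$,*
$$\sum_tg_t(y_t)+\lambda M(y)\le\sum_tg_t(u_t)+\lambda(1+\lambda/\sigma)M(u).$$

*Proof.* Strong convexity and Young's inequality give
$$\begin{aligned}g_t(y_t)+\tfrac\lambda2\|\Delta y_t\|^2+\tfrac{\lambda+\sigma}2\|u_t-y_t\|^2&\le g_t(u_t)+\tfrac\lambda2\|u_t-y_{t-1}\|^2\\&\le g_t(u_t)+\tfrac{\lambda(1+\lambda/\sigma)}2\|\Delta u_t\|^2+\tfrac{\lambda+\sigma}2\|u_{t-1}-y_{t-1}\|^2.\end{aligned}$$
Sum over $t$. ∎

**Lemma A.2.** *Let $\kappa\ge\mu$ and let $\varphi$ be given by (3.2).*

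*(a) $\varphi$ is $\mu$-strongly convex and $(\mu+\kappa)$-smooth. Also $0\le\varphi\le f$ and $\|\nabla\varphi\|^2\le4\kappa\varphi$.*

*(b) If $x$ minimizes $f+\frac\kappa2\|\cdot-a\|^2$, then for every $y$,*
$$f(x)+\tfrac\kappa2\|x-y\|^2\le\varphi(y)+\tfrac\kappa2\|a-y\|^2.$$

*Proof.* (a) The function $\psi=f-\frac\mu2\|\cdot-v\|^2$ is convex and has its minimum $f(v)\ge0$ at $v$. Its Moreau envelope, which is the second term of (3.2), is convex and $\kappa$-smooth and lies between $0$ and $\psi$. Finally, a nonnegative $(\mu+\kappa)$-smooth function satisfies $\|\nabla\varphi\|^2\le2(\mu+\kappa)\varphi\le 4\kappa\varphi$.

(b) Let $z$ attain the minimum in (3.2). The proximal map of $\psi$ is nonexpansive and fixes $v$, so $\|z-v\|\le\|y-v\|$. Hence $f(z)+\frac\kappa2\|z-y\|^2\le\varphi(y)$. Optimality of $x$ gives
$$f(x)+\tfrac\kappa2\|x-a\|^2+\tfrac\kappa2\|x-z\|^2\le f(z)+\tfrac\kappa2\|z-a\|^2.$$
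Now substitute
$$\|z-a\|^2-\|x-a\|^2=\|z-y\|^2-\|x-y\|^2+2\langle a-y,x-z\rangle$$
and bound the last term by $\|a-y\|^2+\|x-z\|^2$. ∎

## Appendix B. Performance of LOOP

### B.1 Truthfulness

For $i\in C$, the copy $y^C$ uses no report of $i$. So every $a_t^i$ and $\kappa_t^i$ is unaffected by those reports. The agent's loss is
$$\sum_t\Big(f_t^i(x_t^i)+\frac{\kappa_t^i}2\|x_t^i-a_t^i\|^2\Big),$$
and truthful reporting minimizes each summand over all of $\mathbb R^d$.

### B.2 Stability under leaving out a class

Fix an admissible design and put
$$W_t^i=2+\beta D_i(\mathcal G_t),\qquad\tau=\max_{i,t}W_t^i/\kappa_t^i.$$
Taking $u$ supported at $i$ in (3.1) shows that $\kappa_t^i\le\beta D_i(\mathcal G_t)$. In particular, $\tau\ge1$.

For the analysis, let $y$ be the trajectory of Step 1 with no reports omitted, and let $\Phi=\sum_{t,i}\varphi_t^i(y_t^i)$. Since $\varphi_t^i\le f_t^i$, Lemma A.1 with $\sigma=\mu$ gives
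$$\Phi+\sum_tE_t(y_t)+\lambda M(y)\le\mathrm{OPT}.\tag{B.1}$$
There are subgradients $F_t^i\in\partial\varphi_t^i(y_t^i)$ such that
$$F_t+\nabla E_t(y_t)+\lambda\Delta y_t=0.\tag{B.2}$$

**Lemma B.1.** *Fix $C\in\mathcal C$, put $\delta=y^C-y$, and define*
$$Q_t=\mu\sum_{j\notin C}\|\delta_t^j\|^2+2E_t(\delta_t)+\frac\lambda2\|\Delta\delta_t\|^2.$$
*Then $\sum_tQ_t\le\sum_t\sum_{i\in C}\langle F_t^i,\delta_t^i\rangle$. Consequently,*
$$\sum_{t,i}\kappa_t^i\|a_t^i-y_t^i\|^2\le\sum_{t,i}\|F_t^i\|^2/\kappa_t^i.\tag{B.3}$$

*Proof.* The copy satisfies $\tilde F_t+\nabla E_t(y_t^C)+\lambda\Delta y_t^C=0$. Here $\tilde F_t^i=0$ for $i\in C$, and $\tilde F_t^j$ is a subgradient of $\varphi_t^j$ at $(y_t^C)^j$ for $j\notin C$. Subtract (B.2) and take the inner product with $\delta_t$. Strong convexity gives
$$\mu\sum_{j\notin C}\|\delta_t^j\|^2+2E_t(\delta_t)+\lambda\langle\Delta\delta_t,\delta_t\rangle\le\sum_{i\in C}\langle F_t^i,\delta_t^i\rangle.$$
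The first claim follows from $\sum_t\langle\Delta\delta_t,\delta_t\rangle=\frac12\|\delta_T\|^2+M(\delta)$.

By (3.1), $Q_t\ge\sum_{i\in C}\kappa_t^i\|\delta_t^i\|^2$. Apply $\langle F,\delta\rangle\le\frac\kappa2\|\delta\|^2+\frac1{2\kappa}\|F\|^2$, rearrange, and sum over the classes to obtain (B.3). ∎

### B.3 Softened surrogates

By Lemma A.2(a), the right side of (B.3) is at most $4\Phi$. The next proposition allows an extra error in the anchors, which is needed in Appendix E.

**Proposition B.2.** *Use softened surrogates, and let $x$ be obtained by Step 2 from any anchors satisfying*
$$\sum_{t,i}\kappa_t^i\|a_t^i-y_t^i\|^2\le4\Phi+\xi\,\mathrm{OPT}.$$
*Then $\mathrm{Cost}(x)\le\big(c+12\tau+(2\tau+c/6)\xi\big)\mathrm{OPT}$.*

*Proof.* Put $e=x-y$. Lemma A.2(b) gives
$$\sum_{t,i}\Big(f_t^i(x_t^i)+\frac{\kappa_t^i}2\|e_t^i\|^2\Big)\le3\Phi+\frac\xi2\mathrm{OPT}.\tag{B.4}$$
For $\varepsilon>0$ we have $E_t(x_t)\le2E_t(y_t)+2E_t(e_t)$ and $M(x)\le(1+\varepsilon)M(y)+(1+1/\varepsilon)M(e)$. With (A.1), these yield
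$$\mathrm{Cost}(x)\le\sum_{t,i}\Big(f_t^i(x_t^i)+(2+1/\varepsilon)W_t^i\|e_t^i\|^2\Big)+2\sum_tE_t(y_t)+(1+\varepsilon)M(y).$$
Choose $\varepsilon=6\tau/c$ and put $B=4\tau+c/3\ge1$. Then $(2+1/\varepsilon)W_t^i\le B\kappa_t^i/2$, so (B.4) implies
$$\mathrm{Cost}(x)\le(c+12\tau)\Phi+2\sum_tE_t(y_t)+(c+6\tau)\lambda M(y)+\frac{B\xi}2\mathrm{OPT}.$$
Apply (B.1). ∎

### B.4 Plain surrogates

**Proposition B.3.** *With plain surrogates and singleton classes,*
$$\mathrm{Cost}(x)\le\big(\sqrt c+\sqrt{5\tau(\tau-1)}\big)^2\,\mathrm{OPT}.$$

*Proof.* The anchor $y_t^i+F_t^i/\kappa_t^i$ would make agent $i$ play exactly $y_t^i$. We bound the discrepancy
$$r_t^i=a_t^i-y_t^i-F_t^i/\kappa_t^i.$$

For any trajectory $u$, Cauchy–Schwarz and $\lambda\le1$ give
$$\frac{\|(\nabla E_t(u_t))^i+\lambda\Delta u_t^i\|^2}{W_t^i}\le\beta\sum_{j\sim i}\|u_t^i-u_t^j\|^2+\frac\lambda2\|\Delta u_t^i\|^2.\tag{B.5}$$
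Take $u=y$ and sum over $i$ and $t$. By (B.2) and (B.1),
$$\sum_{t,i}\|F_t^i\|^2/W_t^i\le4\sum_tE_t(y_t)+\lambda M(y)\le4\,\mathrm{OPT}.\tag{B.6}$$

Next take $C=\{i\}$ and $u=\delta$. The optimality conditions in coordinate $i$ give $(\nabla E_t(\delta_t))^i+\lambda\Delta\delta_t^i=F_t^i$. So (B.5) gives $Q_t\ge\|F_t^i\|^2/W_t^i$, while (3.1) gives $Q_t\ge\kappa_t^i\|\delta_t^i\|^2$. Adding these and using Lemma B.1,
$$2\sum_t\langle F_t^i,\delta_t^i\rangle\ge\sum_t\big(\kappa_t^i\|\delta_t^i\|^2+\|F_t^i\|^2/W_t^i\big).$$
Expanding the square of $r_t^i=\delta_t^i-F_t^i/\kappa_t^i$ now gives
$$\sum_t\kappa_t^i\|r_t^i\|^2\le\sum_t\|F_t^i\|^2\Big(\frac1{\kappa_t^i}-\frac1{W_t^i}\Big)\le(\tau-1)\sum_t\frac{\|F_t^i\|^2}{W_t^i}.$$
By (B.6),
$$Z:=\sum_{t,i}W_t^i\|r_t^i\|^2\le4\tau(\tau-1)\,\mathrm{OPT}.$$

Put $e=x-y$. Proximal maps are nonexpansive, so $\|e_t^i\|\le\|r_t^i\|$. Dropping indices, $\kappa(a-x)=F+\kappa(r-e)$ is a subgradient of $f$ at $x$. Therefore
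$$f(x)\le f(y)+\langle F,e\rangle+\kappa\langle r-e,e\rangle\le f(y)+\langle F,e\rangle+\tfrac14W\|r\|^2.$$
Expand $E_t(y_t+e_t)$ and $M(y+e)$, and use (B.2) and (A.1). This gives
$$\mathrm{Cost}(x)\le\mathrm{Cost}(y)+\sum_t\langle\Delta y_t,(1-\lambda)e_t-e_{t-1}\rangle+\tfrac54Z.$$
Since $\sum_t\|e_t\|^2\le Z/2$, the middle sum is at most $2\sqrt{M(y)Z}$. By (B.1), $M(y)\le\mathrm{Cost}(y)\le c\,\mathrm{OPT}$. The ratio is thus at most $c+4\sqrt{c\tau(\tau-1)}+5\tau(\tau-1)$, which implies the claim. ∎

### B.5 Proof of Theorem 3.1

The per-round Groves mechanism attains $1+4/\mu$. If some resistance $R_i$ exceeds $1/(2\mu)$, then (2.2) gives $1+4/\mu\le1+8R_i\le1+4(\rho-1)$. This is below both of the other bounds.

Otherwise use singleton classes with $\kappa^i=1/R_i-\mu\ge1/(2R_i)$. For every graph in $\mathbb G$,
$$\frac{W^i}{\kappa^i}-1=\frac{(2+\mu+\beta D_i)R_i-1}{\kappa^iR_i}\le2(\rho-1).$$
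So $\tau-1\le2(\rho-1)$ and $\tau\le2\rho$. Proposition B.2 with $\xi=0$ gives the first bound, and Proposition B.3 gives the second. Run whichever of the three mechanisms has the smallest bound. ∎

## Appendix C. Lower Bounds

### C.1 Proof of Theorem 3.2

For $f\in\Theta^T$ and a quadratic function $q$, write $\ell_t(f)[q]=\mathbb E\,q(x_t)$, where $x$ is the response to $f$. This is linear in $q$. Since the mechanism is online, it depends on $f$ only through $f_1,\dots,f_t$.

Let $U(f)$ be the expected loss of a truthful agent of type $f$. An agent of type $f'$ could report $f$, so
$$U(f')\le U(f)+\sum_t\ell_t(f)[f_t'-f_t].\tag{C.1}$$

Suppose that $f$ and $f'$ differ only in coordinate $t$. For $s\in[0,1]$ put $f^s=(1-s)f+sf'$ and $g(s)=\ell_t(f^s)[f_t'-f_t]$. For $s<s'$, applying (C.1) in both directions gives
$$(s'-s)g(s')\le U(f^{s'})-U(f^s)\le(s'-s)g(s).$$
Thus $g$ is nonincreasing, and Riemann sums give $U(f')-U(f)=\int_0^1g(s)\,ds$. The integral involves no coordinate after $t$. Hence an increment of $U$ in one coordinate is independent of all later coordinates.

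It follows that the mixed second difference of $U$ in any two distinct coordinates vanishes. Mixed differences are symmetric, so an increment in coordinate $t$ is independent of the earlier coordinates as well. Denote the increment from $q$ to $q'$ in coordinate $t$ by $I_t(q,q')=-I_t(q',q)$.

Now let $f,f'\in\Theta^T$ be arbitrary. Apply (C.1) at each of them, changing only coordinate $t$:
$$I_t(f_t,f_t')\le\ell_t(f)[f_t'-f_t],\qquad I_t(f_t',f_t)\le\ell_t(f')[f_t-f_t'].$$
Adding these proves (3.3).

For the last assertion, let $m_t(h,v)$ be the mean response along $\omega$ to the report $\frac\mu2\|x-v\omega\|^2$ after history $h\in\Theta^{t-1}$. By (3.3),
$$m_t(h,v)\le m_t(h',v')\qquad\text{for all }v<v'\text{ and all }h,h'.\tag{C.2}$$
The open intervals $(\inf_hm_t(h,v),\sup_hm_t(h,v))$ are therefore pairwise disjoint. Only countably many can be nonempty. ∎

### C.2 Proof of Theorem 3.3

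Fix a truthful $r$-competitive mechanism and use one graph from $\mathbb G$ in all rounds. Finite expected cost and strong convexity imply finite second moments, so Theorem 3.2 applies. By Jensen's inequality, the mean trajectory $\bar x$ satisfies $\mathrm{Cost}(\bar x)\le r\,\mathrm{OPT}+b_T$.

The first two parts use the cost $\frac S2\|x-S\omega\|^2$, with $S\to\infty$ and $T$ fixed. In both, $\mathrm{OPT}=O(S^2)$. An agent who receives this cost therefore has mean action $S\omega+O(\sqrt S)$ in that round.

**The bound $\mathrm{CR}_*$.** We repeat the instance of [7, 3] to cover randomization and additive terms. All agents receive $\frac\mu2\|x\|^2$ before round $T$ and $\frac S2\|x-S\omega\|^2$ in round $T$. Since $\bar x_{T-1}$ does not depend on $S$, the last move costs $(1-o(1))NS^2/2$.

Let $q=1-\lambda$, so that $\mu q=\lambda^2$. The trajectory $u_t^i=Sq^{T-t}\omega$, for $t\ge1$, costs at most
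$$\frac{NS^2}2\Big(q^{2T-2}+\frac{\lambda^2+\mu q^2}{1-q^2}\Big)=\frac{NS^2}2\big(q^{2T-2}+\lambda\big).$$
Letting $S\to\infty$ and then $T\to\infty$ gives $r\ge c$.

**The resistance bound.** Fix an agent $i$. It receives $\frac S2\|x-S\omega\|^2$ in odd rounds. All other hitting costs are $\frac\mu2\|x\|^2$.

Let $u$ attain (2.1). The constant trajectory $x^j=Su_j\omega$ costs at most $S^2/(2R_i)$ per round. Its initial move costs at most $S^2/(2\mu R_i)$. Hence
$$\mathrm{OPT}\le(T+1/\mu)\frac{S^2}{2R_i}.$$

In an even round, apply (C.2) with $v=0$, $v'=1$ and a fixed history $h'$. This bounds $\langle\bar x_t^i,\omega\rangle$ from above by a constant independent of $S$. Therefore $\|\Delta\bar x_t^i\|\ge(1-o(1))S$ for $2\le t\le T$.

For each neighbor $j$ of $i$, the triangle inequality and Cauchy–Schwarz give
$$\frac12\|\Delta\bar x_t^j\|^2+\frac\beta4\|\bar x_t^i-\bar x_t^j\|^2+\frac\beta4\|\bar x_{t-1}^i-\bar x_{t-1}^j\|^2\ge\frac{\beta}{2(4+\beta)}\|\Delta\bar x_t^i\|^2.$$
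Sum over $j$ and $t$, and add the switching cost of $i$:
$$\mathrm{Cost}(\bar x)\ge(1-o(1))(T-1)\frac{S^2}2\Big(1+\frac{\beta D_i}{4+\beta}\Big).$$
Letting $S\to\infty$ and then $T\to\infty$ yields $(4+\beta)r\ge(4+\beta+\beta D_i)R_i$. Since $\mu R_i\le1\le r$, we conclude that $(2+\mu+\beta D_i)R_i\le(5+\beta)r$.

**An isolated agent.** Let $i$ be isolated. Give it the costs $\frac\mu2\|x-v_t\omega\|^2$, and give all other agents $\frac\mu2\|x\|^2$. For scalar sequences with $x_0=0$, define
$$J(x;v)=\sum_t\Big(\frac\mu2(x_t-v_t)^2+\frac12(\Delta x_t)^2\Big).$$
Then $\mathrm{OPT}=\min_xJ(x;v)$. Choose $S>0$ with $S^2\ge b_T$, and set
$$V_t=S\sqrt t,\qquad V_t'=S(-1)^t,\qquad v_t=\xi_1V_t+\xi_2V_t',$$
where $\xi_1,\xi_2$ are independent standard Gaussians.

Use the offline trajectory $\xi_1V+\frac\mu{\mu+4}\xi_2V'$. Since $(\sqrt t-\sqrt{t-1})^2\le1/t$, averaging over the Gaussians gives
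$$\mathbb E\,\mathrm{OPT}\le S^2\Big(\frac{2\mu T}{\mu+4}+1+\log T\Big).$$

Each $v_t$ has a continuous distribution. By Theorem 3.2, the mean response along $\omega$ is almost surely $m_t(v_t)$, where $m_t(v)=\inf_hm_t(h,v)$ is monotone. Competitiveness makes $m_t(v_t)$ square integrable.

The component of $(\xi_1,\xi_2)$ orthogonal to $(V_t,V_t')$ is independent of $v_t$. So the $L^2$ projection of $m_t(v_t)$ onto $\mathrm{span}\{\xi_1,\xi_2\}$ equals $k_tv_t$ for some number $k_t$. This projection fixes $v$ and contracts each squared term of $J$. The expected cost is therefore at least $J(kV;V)+J(kV';V')$, with products taken coordinatewise. Keeping the hitting part of the first term and the switching part of the second,
$$\frac\mu2\sum_tt(k_t-1)^2+\frac12\sum_{t\ge2}(k_t+k_{t-1})^2\le r\Big(\frac{2\mu T}{\mu+4}+1+\log T\Big)+1.$$

The first term is $O(T)$, so Cauchy–Schwarz gives $\sum_t|k_t-1|=O(\sqrt{T\log T})$. Since $\frac12z^2\ge2+2(z-2)$, the second term is at least $2T-O(\sqrt{T\log T})$. Dividing by $T$ and letting $T\to\infty$ gives $r\ge1+4/\mu$. Theorem 3.1 gives the matching upper bound. ∎

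## Appendix D. Dependence of $\rho$ on the Graph: Proof of Theorem 3.5

For $\mu\le1$ we have $\mathrm{CR}_*=\Theta(\mu^{-1/2})$. By Theorems 3.1 and 3.3, it suffices to estimate $\rho$.

**(a)** For $1\le n\le N$, choose a connected set of $n$ vertices containing $i$. Given $u\in\mathbb R^N$, this set contains a vertex $j$ with $|u_j|\le\|u\|/\sqrt n$. A path of at most $n-1$ edges joins $j$ to $i$, so
$$|u_i|\le\frac{\|u\|}{\sqrt n}+\sqrt{(n-1)\,u^\top Lu}.$$
Cauchy–Schwarz and (2.1) give
$$R_i\le\frac1{\mu n}+\frac{n-1}\beta.\tag{D.1}$$
Take $n=\min\{N,\lceil\sqrt{\beta/\mu}\rceil\}$ and use (2.2):
$$\frac1{\mu N}\le R_i\le\frac1{\mu N}+\frac2{\sqrt{\mu\beta}}.$$
Since $2\le2+\mu+\beta D_i\le3+\beta D_{\max}$, part (a) follows.

**(b) and (c)** Let $u_k$ be an orthonormal eigenbasis of $I-L/D$, with eigenvalues $\nu_k$ and with $u_1$ constant. For $k\ge2$ we have $-1\le\nu_k\le1-\alpha/D$. Because the graph is simple and $D$-regular,
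$$\sum_ku_k(i)^2(1+\nu_k)=1,\qquad\sum_ku_k(i)^2\nu_k^2=\frac1D.$$
The identity $\frac1{1-\nu}=1+\nu+\frac{\nu^2}{1-\nu}$ now gives
$$R_i\le\frac1{\mu N}+\frac1{\beta D}\sum_{k\ge2}\frac{u_k(i)^2}{1-\nu_k}\le\frac1{\mu N}+\frac{1+1/\alpha}{\beta D}.$$
Together with (2.2),
$$\frac{\beta D}{\mu N}\le\rho\le(2+\mu+\beta D)\Big(\frac1{\mu N}+\frac{1+1/\alpha}{\beta D}\Big).$$
This proves (b). In (c), the bound $\alpha\le2D$ forces $D\to\infty$, and therefore $\rho\to1$. ∎

## Appendix E. Decentralized Implementation: Proof of Theorem 3.6

**Few copies.** The matrix $\Gamma=H^{-1}$ is symmetric and entrywise nonnegative, and its rows sum to $1/\mu$. Put $K=\lceil1+\beta D_{\max}/\mu\rceil$. Following the local-search argument of [12], partition the agents into $K$ possibly empty classes so that no single move decreases the sum of $\Gamma_{ij}$ over distinct pairs in a common class. For $i\in C$, local optimality and (2.2) give
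$$\sum_{j\in C\setminus\{i\}}\Gamma_{ij}\le\frac1{K\mu}\le\frac1{\mu+\beta D_{\max}}\le R_i.$$
By diagonal dominance, $\Gamma_{CC}\preceq2\,\mathrm{diag}(R_i)_{i\in C}$. The Schur complement formula then gives
$$u^\top Hu\ge u_C^\top(\Gamma_{CC})^{-1}u_C\ge\sum_{i\in C}\frac{u_i^2}{2R_i}.$$
Thus $\kappa^i=1/(2R_i)-\mu$ satisfies (3.1). The resistance assumption gives $\kappa^i\ge1/(4R_i)\ge\mu$. So the design is admissible and $\tau\le4\rho$.

**Few iterations.** Let $\Psi_t^C(y)=\sum_{j\notin C}\varphi_t^j(y^j)+E_t(y)$. The right side of (3.1) is at least $\mu\sum_{j\notin C}\|u^j\|^2$, and also at least $\mu\sum_{i\in C}\|u^i\|^2$. Hence $\Psi_t^C$ is $(\mu/2)$-strongly convex.

This has two consequences. First, the exact update map $\mathcal T_t:y_{t-1}^C\mapsto y_t^C$ contracts distances by the factor $1-s$, where $s=\mu/(2\lambda+\mu)$. Second, Lemma A.1 with $\sigma=\mu/2$ gives $\lambda M(y^C)\le2\,\mathrm{OPT}$, that is,
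$$\sum_t\|\Delta y_t^C\|^2\le4c\,\mathrm{OPT}.\tag{E.1}$$

By Lemma A.2 and (2.2), each $\varphi_t^j$ has smoothness at most $1/(2R_j)\le(\mu+\beta D_{\max})/2$. Also, $E_t$ is $2\beta D_{\max}$-smooth. The objective in Step 1 therefore has condition number at most $\chi=1+3c\beta D_{\max}$.

For a smooth strongly convex function with condition number at most $\chi$, running $k$ accelerated gradient steps multiplies the squared distance to the minimizer by at most $(1+\chi)\exp(-k/\sqrt\chi)$ [14, §2.2]. Here each step needs one exchange with neighbors and a local evaluation of $\nabla\varphi_t^j$. Set
$$\zeta=\frac1{25c},\qquad\eta=\frac{s\zeta}{4\sqrt{cK(1+\beta D_{\max})}},\qquad k=\Big\lceil\sqrt\chi\,\log\frac{1+\chi}{\eta^2}\Big\rceil.$$
Run the copies in parallel for $k$ steps per round, starting each from its previous computed state $\hat y_{t-1}^C$. This meets the stated communication bound and gives
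$$\|\hat y_t^C-\mathcal T_t\hat y_{t-1}^C\|\le\eta\,\|\hat y_{t-1}^C-\mathcal T_t\hat y_{t-1}^C\|.$$
The computed copy still uses no report from $C$, so the truthfulness argument of Appendix B.1 is unchanged.

**Accumulated error.** Let $d_t=\|\hat y_t^C-y_t^C\|$. Since $\eta\le s/4$,
$$d_t\le\eta\big(\|\Delta y_t^C\|+2d_{t-1}\big)+(1-s)d_{t-1}\le(1-s/2)d_{t-1}+\eta\|\Delta y_t^C\|.$$
Taking $\ell_2$ norms in $t$ and using (E.1) gives $\sum_td_t^2\le16c\eta^2s^{-2}\,\mathrm{OPT}$. There are at most $K$ classes, and $\kappa^i\le\beta D_{\max}$. So the computed anchors $\hat a$ satisfy
$$\sum_{t,i}\kappa^i\|\hat a_t^i-a_t^i\|^2\le\zeta^2\,\mathrm{OPT}.$$
By (B.3), Lemma A.2(a) and $\Phi\le\mathrm{OPT}$,
$$\sum_{t,i}\kappa^i\|\hat a_t^i-y_t^i\|^2\le\big(2\sqrt\Phi+\zeta\sqrt{\mathrm{OPT}}\big)^2\le4\Phi+\frac{\mathrm{OPT}}{5c}.$$
Proposition B.2 now bounds the ratio by
$$c+48\rho+\frac{8\rho+c/6}{5c}\le c+50\rho.\qquad∎$$

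## Appendix F. Related Works

### F.1 Single-agent and multi-agent SOCO

The ratio $\mathrm{CR}_*$, its lower bound and regularized descent are due to Goel, Lin, Sun and Wierman [7]. Zhang, Jiang, Lu and Yang [17] proved the ratio $1+4/\mu$ for following the minimizer. Lin, Gan, Qu, Kanoria and Wierman [11] studied networked SOCO with predictions and shared cost functions. The model used here, and its solution without sharing cost functions, come from [3]. These works all take the cost functions to be reported honestly.

### F.2 Dynamic mechanism design

Groves payments [9] solve the static problem, and [16] combines such payments with distributed offline optimization. The dynamic pivot mechanism [2] is efficient when the stochastic law of the types is known, whereas no law is assumed here. Feldman et al. [6] study worst-case truthful matching with online items and long-lived agents.

The closest precedent we know for Theorem 3.2 is the result of Aleksandrov and Walsh [1] that strategy-proofness forces memorylessness in online fair division without money. Our proof, which allows arbitrary payments, uses the standard envelope argument [13]. Pricing an agent from other agents' reports is a known device in competitive auctions [8] and repeated auctions [10]. LOOP applies it to agents coupled through a graph and through switching costs.

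### F.3 Leave-one-out stability

Lemma B.1 is an online, graph-based analogue of the stability of regularized learning [4]. Bounding the gradient of a smooth nonnegative loss by its value, as in Lemma A.2(a), is the device behind the optimistic rates of [15].
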